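\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{thmbox}{colback=white,colframe=black,boxrule=0.8pt}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\Rep}{\mathtt{R}}
\newcommand{\etoe}{\mathsf{e2e}}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\mr}{m^{\mathrm{rand}}}

\begin{document}
\title{The Best Possible Chain of Thought:\\ How Many Examples Can Reasoning Save on a Given Task?}
\author{Claude}
\date{Autonomous unpublished manuscript}
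\maketitle

\begin{abstract}
In the PAC theory of autoregressive learning, a chain of thought of length $T$ can reduce the sample complexity by a factor of $T$. Existing bounds take the way of reasoning as given. We fix only the \emph{task}, a class $\cH$ of functions from $n$-bit prompts to binary answers, and optimize over all chains of thought that lead to these answers.

We prove two characterizations, each valid for every task. First, the least VC dimension of a class of next-token generators that computes $\cH$ in $T$ steps lies between $\log|\cH|/(T+n)$ and $\lceil\log|\cH|/(T-2n-2)\rceil$. For long chains, this determines how simple the steps can be made, including the leading constant. Second, if the style of reasoning may be chosen at random, the optimal sample complexity is $\Theta(\Rep(\cH)/(T\eps))$ for $n\le T<\Rep(\cH)$. Here $\Rep(\cH)$ is the representation dimension, the parameter that characterizes learning under pure differential privacy.

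As a result, tasks of the same VC dimension can respond to reasoning in opposite ways. Parities gain the full factor $T$ from logarithmic length onward. For halfspaces, no chain of thought of length $O(n)$ saves more than a constant factor. We also show that final answers can be learned polynomially faster than any decomposition into simple steps would explain.
\end{abstract}

\section{Introduction}

Suppose that two textbooks contain the same exercises and the same answers, but different worked solutions. A student may master the subject after ten exercises from one book and still be lost after a hundred from the other. An author therefore faces a design problem: given the subject and the space allowed for each solution, how instructive can the solutions be made? Perhaps every subject has an exposition that makes it easy. Or perhaps, for some subjects, all short solutions are about as useful as the answer key.

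The same problem arises when reasoning data is prepared for a language model. The task determines the correct answers, but leaves the intermediate steps to whoever writes the data.

Joshi et al.~\cite{joshi} introduced a PAC model in which the value of such steps can be measured. Hanneke, Mehalel and Moran~\cite{hmm} showed that in this model the number of chain-of-thought examples needed does not grow with the generation length, while the number of end-to-end examples can grow at essentially any rate up to linear. These results start from a class of reasoning processes and study the task that it induces. We start from the task and ask for the best reasoning process.

\subsection{Tasks and their chains of thought}

A \emph{next-token generator} is a function $f:\{0,1\}^\star\to\{0,1\}$. On a prompt $x$ it produces the tokens $y_t=f(x\circ y_1\cdots y_{t-1})$ for $t=1,\dots,T$. Its chain of thought is $f^{\ct,T}(x)=y_1\cdots y_T$, and its answer is $f^{\etoe,T}(x)=y_T$. A set of generators is a \emph{base class}.

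Let $\cX\subseteq\{0,1\}^\star$ be a prefix-free set of prompts. A \emph{task} is a class $\cH\subseteq\{0,1\}^{\cX}$ with $|\cH|\ge2$. It is a task \emph{on $n$-bit prompts} if $\cX\subseteq\{0,1\}^n$, where we always take $n\ge2$. A base class $\cF$ \emph{implements $\cH$ in $T$ steps} if
\[
\{f^{\etoe,T}|_{\cX}:f\in\cF\}=\cH .
\]
A \emph{teacher} of length $T$ chooses, for each $h\in\cH$, one generator $f_h$ whose answers on $\cX$ are given by $h$. Since $\cX$ is prefix-free, a teacher may prescribe the first $T-1$ tokens on each prompt freely.

The learner knows the teacher, just as it knows the base class in~\cite{joshi,hmm}. It does not know the target $h\in\cH$ or the distribution $D$ on $\cX$. It receives independent examples $(x,f_h^{\ct,T}(x))$ with $x\sim D$, and returns a predictor $g$. The error of $g$ is $\Pr_{x\sim D}[g(x)\ne h(x)]$.

\paragraph{Organization.}
Section~\ref{sec:main} states the results, and Section~\ref{sec:overview} explains the ideas behind them. Sections~\ref{sec:related} and~\ref{sec:prel} cover related work and background. The proofs are in Sections~\ref{sec:steps}--\ref{sec:grid}.

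\section{Main Results}\label{sec:main}

\paragraph{Summary of our results.}
For a base class of VC dimension $d$, the end-to-end class has VC dimension $O(dT)$, and this is attained by specially built classes~\cite{joshi,hmm}. The chain-of-thought sample complexity was shown to be independent of $T$ in~\cite{hmm}. Li~\cite{li} then obtained the optimal bound $O((d+\log(1/\delta))/\eps)$, and Altabaa, Lafferty and Montasser~\cite{alm} attained it by bagging. These works do not say which values of $d$ are available for a given task. Their lower bounds also leave open that another chain of thought for the same task would do much better.

We address both points.
\begin{itemize}
\item We determine, for every task and all sufficiently long chains, the least VC dimension of an implementation. It depends essentially only on the number of functions in the task.
\item We determine, for every task, the sample complexity under the best randomized teacher whose chains are at least as long as the prompts. The lower bound applies to every chain of thought, whatever its VC dimension.
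\item We show that simple steps are not the only way in which a deterministic chain of thought can help.
\end{itemize}

\paragraph{Roadmap for this section.}
Section~\ref{sec:defs} defines the quantities we study. Sections~\ref{sec:steps-intro} and~\ref{sec:teacher-intro} give the two characterizations. Section~\ref{sec:open} gives the third result and describes what remains open.

\subsection{Questions and definitions}\label{sec:defs}

The \emph{step dimension} of a task is
\[
d_T(\cH):=\min\{\VC(\cF):\cF\text{ implements }\cH\text{ in }T\text{ steps}\}.
\]
Here the VC dimension is taken over all of $\{0,1\}^\star$. Writing $T-1$ zeros and then the answer shows that $d_T(\cH)\le\VC(\cH)$.

Let $m_T(\cH,\eps)$ be the least $m$ for which some teacher of length $T$ and some learner have the following property: for every $h$ and $D$, the learner's error after $m$ examples is at most $\eps$ with probability at least $9/10$. Throughout, $0<\eps\le1/10$. The results of~\cite{li,alm} give
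\begin{equation}\label{eq:known}
m_T(\cH,\eps)=O\bigl(d_T(\cH)/\eps\bigr).
\end{equation}

A \emph{randomized teacher} is a teacher selected by a random seed. The seed is drawn once and is shown to the learner. The target $h$ and the distribution $D$ are arbitrary, but do not depend on the seed. The corresponding sample complexity is $\mr_T(\cH,\eps)\le m_T(\cH,\eps)$.

We study two questions.

\smallskip\noindent
\emph{How simple can the steps be made when a task is spread over $T$ of them?}

\smallskip\noindent
\emph{How many examples does a task require under the best chain of thought of length $T$?}

\subsection{Breaking a task into simple steps}\label{sec:steps-intro}

One might expect that only tasks with some compositional structure can be broken into simple steps. Our first result shows that no structure is needed.

\begin{thmbox}
\begin{theorem}[The step dimension of every task]\label{thm:steps}
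For every task $\cH$ on $n$-bit prompts and every $T\ge2n+3$,
\[
\frac{\log|\cH|}{T+n}\;\le\;d_T(\cH)\;\le\;\left\lceil\frac{\log|\cH|}{T-2n-2}\right\rceil .
\]
The lower bound holds for all $T\ge1$.
\end{theorem}
\end{thmbox}

Equivalently, a base class of VC dimension $d$ computes at most $2^{d(T+n)}$ functions on $n$-bit prompts, and \emph{every} set of at most $2^{d(T-2n-2)}$ functions is computed by some base class of VC dimension at most $d$. This is a converse to the Sauer--Shelah--Perles lemma for autoregressive classes. When $T\gg n$, it has the correct leading constant in the exponent.

A variant of the construction works for chains much shorter than the prompt.

\begin{theorem}[Short chains]\label{thm:short}
Let $\cH$ be a task on $n$-bit prompts, and let $B=n+1+\lceil\log|\cH|\rceil$. For every $T\ge3\log B+9$,
\[
d_T(\cH)=O\bigl(\lceil B/T\rceil\bigr).
\]
\end{theorem}

In particular, every task with $B=O(\VC(\cH))$ exhibits the linear gap between end-to-end and chain-of-thought learning throughout the range $3\log B+9\le T\le B$.

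\subsection{Learning from the best teacher}\label{sec:teacher-intro}

A lower bound on $d_T$ is not a lower bound on sample complexity, because the learner can use intermediate tokens without being able to predict them. The parameter that governs sample complexity is a different one.

\begin{definition}[Representation dimension~\cite{bns,fx}]\label{def:rep}
$\Rep(\cH)$ is the least $b$ for which there is a random pair of maps $\Enc:\cH\to\{0,1\}^b$ and $\Dec:\{0,1\}^b\times\cX\to\{0,1\}$ such that
\[
\Pr\bigl[\Dec(\Enc(h),x)\ne h(x)\bigr]\le1/3\qquad\text{for all }h\in\cH,\ x\in\cX .
\]
If no such $b$ exists, then $\Rep(\cH)=\infty$.
\end{definition}

This is the one-way public-coin communication complexity of evaluating $\cH$. Feldman and Xiao~\cite{fx} showed that it agrees, up to constant factors, with the representation dimension of Beimel, Nissim and Stemmer~\cite{bns}. It therefore also agrees with the sample complexity of learning $\cH$ under pure differential privacy with constant parameters.

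\begin{thmbox}
\begin{theorem}[Sample complexity under the best teacher]\label{thm:teacher}
For every task $\cH$ on $n$-bit prompts and every $T$ with $n\le T<\Rep(\cH)$,
\[
\mr_T(\cH,\eps)=\Theta\!\left(\frac{\Rep(\cH)}{T\,\eps}\right).
\]
More generally, for every $T\ge2$,
\[
\frac{\Rep(\cH)-T}{200\,(T+n+1)\,\eps}\;\le\;\mr_T(\cH,\eps)\;\le\;O\!\left(\frac{1+\Rep(\cH)/T}{\eps}\right).
\]
\end{theorem}
\end{thmbox}

In the first range, the total number of training tokens under the best teacher is $\Theta(\Rep(\cH)/\eps)$, however they are divided among examples. The lower bound also has a consequence for privacy. If \emph{any} chain of thought of length $T$ makes a task learnable from $m$ examples, then the task is learnable under pure differential privacy from $O(m(T+n))$ ordinary examples.

The same dimension decides when reasoning can beat the rate $1/\eps$. Here the prompts may have unbounded length and the task may be infinite.

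\begin{theorem}[A dichotomy]\label{thm:dichotomy}
Let $\cH$ be any task.
\begin{enumerate}
\item If $\Rep(\cH)<\infty$, then $\mr_T(\cH,\eps)\le1$ for some $T=O(\Rep(\cH)\log(1/\eps))$.
\item If $\Rep(\cH)=\infty$, then $\mr_T(\cH,\eps)>1/(20\eps)$ for every $T$.
\end{enumerate}
\end{theorem}

For deterministic teachers, which is the setting of~\cite{joshi,hmm}, Theorems~\ref{thm:steps} and~\ref{thm:teacher} together with~\eqref{eq:known} give
\begin{equation}\label{eq:sandwich}
\Omega\!\left(\frac{\Rep(\cH)}{T\eps}\right)\le m_T(\cH,\eps)\le O\!\left(\frac{\log|\cH|}{T\eps}\right)
\qquad\text{for }4n\le T<\Rep(\cH).
\end{equation}
For many standard tasks the two sides agree.

\begin{corollary}\label{cor:examples}
There are absolute constants $c,C>0$ such that, for the following tasks on $\{0,1\}^n$, both $m_T(\cH,\eps)$ and $\mr_T(\cH,\eps)$ have the stated order.
\begin{enumerate}
\item Parities: $\Theta\bigl(n/(T\eps)\bigr)$ for $C\log n\le T\le cn$.
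\item Halfspaces: $\Theta\bigl(\min\{n,n^2/T\}/\eps\bigr)$ for $1\le T\le cn^2$.
\item Threshold networks with one hidden layer of $k\le2^{n/2}$ units and arbitrary real weights: $\Theta\bigl(kn^2/(T\eps)\bigr)$ for $4n\le T\le ckn^2$.
\end{enumerate}
\end{corollary}

Without a chain of thought, parities and halfspaces both need $\Theta(n/\eps)$ examples. With the best chain of length $\Theta(n)$, parities need $O(1/\eps)$ examples, while halfspaces still need $\Theta(n/\eps)$.

\subsection{Open questions and additional results}\label{sec:open}

It is tempting to conjecture that~\eqref{eq:known} is always tight, so that the best deterministic teacher is one with the simplest steps. This is false.

\begin{theorem}[Help without simple steps]\label{thm:grid}
For infinitely many $n$, there are a task $\cH$ on $n$-bit prompts and a length $T\ge n$ such that
\[
m_T(\cH,\eps)\le\lceil10/\eps\rceil\ \text{ for all }\eps,
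\qquad\text{while}\qquad
d_T(\cH)\ge n^{3/5-o(1)} .
\]
\end{theorem}

We do not determine $m_T$ for every task: the two sides of~\eqref{eq:sandwich} may differ by a factor of up to $O(n)$. The proof of Theorem~\ref{thm:grid} points to a difficulty. A general lower bound of order $\log|\cH|/(n^{1-\gamma}T)$, for any constant $\gamma>0$, would imply a quasipolynomial upper bound for the grid Ramsey problem (Section~\ref{sec:grid}).

We also do not characterize chains shorter than the prompt. The formula of Theorem~\ref{thm:teacher} fails there. For example, thresholds on $n$-bit numbers have $\Rep=\Theta(n)$, but need only $O(1/\eps)$ examples at any length.

Finally, our teachers are built from codes and are not meant to resemble human reasoning. The lower bounds cover natural and artificial reasoning alike. Where the constructions match them, a stronger lower bound must use some assumption on the form of the reasoning. It would be interesting to find a natural assumption of this kind.

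\section{Technical Overview}\label{sec:overview}

\subsection{Proof overview of Theorems~\ref{thm:steps} and~\ref{thm:short}: simple steps}

A class of VC dimension one can spell out an arbitrary string, as in the linear lower bounds of~\cite{joshi,hmm}. If $T>\lceil\log|\cH|\rceil$, the generator can thus spell out the name of $h$ and then answer. For shorter chains one could cut the name into $d$ pieces and let each prompt spell one piece. The last step then remains hard, since many prompts share a piece and their answers depend on the rest of the name.

Instead, we view the name as a point $a_h\in\mathbb Z^d$. On prompt $x$ the generator finds a linear measurement $\langle v_x,a_h\rangle$ by binary search, so these steps are halfspaces in $\mathbb R^d$. At the last step it outputs $h(x)$ if the preceding tokens are the correct measurement, and $0$ otherwise. Each last-step label $1$ now imposes a linear equation on $a_h$. If any $d$ measurements are independent, each such equation uses up one dimension, and the whole class has VC dimension at most $d$.

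For short chains there is no room for measurements in general position. We choose both the measurements and the names at random, so that any $d$ measurements leave only a short list of candidates.

\subsection{Proof overview of Theorem~\ref{thm:teacher}: the best teacher}

For the lower bound we turn a learner into a communication protocol. Alice knows $h$ and sends a training set, and Bob trains on it. A learner is only required to be right on average over $D$, while Bob must be right on each prompt. The minimax theorem bridges this gap. Placing most of the mass of $D$ on a single prompt gives the factor $1/\eps$.

For the upper bound, the teacher does not know which prompts will be sampled or how many will be distinct. It therefore prepares an infinite sequence of independent encodings of $h$, and each token is a random parity of one of them. The more distinct prompts the learner sees, the more encodings it recovers. If it sees few distinct prompts, the test prompt is probably among them. If it sees many, a majority vote of the recovered encodings is very accurate. Combining the two cases avoids the $\log(1/\eps)$ factor that amplification alone would cost.

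\subsection{Proof overview of Theorem~\ref{thm:grid}: help without simple steps}

The task has one positive prompt in each of several blocks. We design the chains so that, for any two negative prompts, the chain of at least one certifies that the other is negative. Then at most one prompt in any sample is left uncertified by the rest. The condition that makes this work is exactly the absence of alternating rectangles in an edge coloring of a grid.

\section{Additional Related Work}\label{sec:related}

Wies, Levine and Shashua~\cite{wls} and Malach~\cite{malach} design intermediate steps that make efficiently computable tasks efficiently learnable. Their concern is running time, while ours is the optimal number of examples at each length. Altabaa, Montasser and Lafferty~\cite{aml} measure how informative a given chain of thought is. Joshi et al.~\cite{thinkers} study learning from several thinkers who reason differently. Online learning and transformers are treated in~\cite{dmm} and~\cite{ysl}, again for a given base class. More broadly, a chain of thought is a form of privileged information in the sense of Vapnik and Vashist~\cite{vv}.

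Several of our ingredients are classical. The lower bound in Theorem~\ref{thm:steps} is the counting argument of~\cite{joshi}. The idea that rich labels can reveal the target appears in multiclass learning~\cite{dss}. Our measurements adapt Rabin's information dispersal~\cite{rabin}, and the new point is that they can be generated, together with an arbitrary answer, within VC dimension $d$. The randomized teacher draws on rateless codes~\cite{luby} and priority encoding~\cite{pet}. Connections between one-way communication and learning go back to~\cite{knr,fx}.

\section{Preliminaries}\label{sec:prel}

Logarithms are in base $2$, and all hidden constants are absolute. We identify a string with the integer it represents. We write $\delta_x$ for the point mass at $x$, and $\LD$ for the Littlestone dimension.

We use three known facts.
\begin{itemize}
\item A class of VC dimension $d$ has at most $(N+1)^d$ restrictions to a set of size $N$~\cite{sauer}.
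\item Every task satisfies $\Rep(\cH)=\Omega(\LD(\cH))$~\cite{fx}, and hence $\Rep(\cH)=\Omega(\VC(\cH))$.
\item Halfspaces on $\{0,1\}^n$ have Littlestone dimension $\Omega(n^2)$~\cite{mt,fx}.
\end{itemize}
Directly from the definition, $1\le\Rep(\cH)\le\lceil\log|\cH|\rceil$. We also need two standard lemmas.

\begin{lemma}\label{lem:affine}
Let $g_1,\dots,g_i$ be affine functions on a real affine space of dimension $q$. If the vector $(\mathbf 1[g_k\ge0])_{k\le i}$ takes all $2^i$ values, then $i\le q$.
\end{lemma}
\begin{proof}
If $i>q$, some nontrivial combination $\sum_k\lambda_kg_k$ is constant, and we may assume that some $\lambda_k$ is negative. At a point where $g_k\ge0$ exactly when $\lambda_k\ge0$, the combination is positive. At a point with the complementary pattern, it is at most zero. This is a contradiction.
\end{proof}

\begin{lemma}[Leave-one-out]\label{lem:loo}
Fix a teacher, possibly randomized, and a learner. Suppose that for every $h\in\cH$ and every finite sequence of prompts, the expected number of positions at which the learner errs when trained on all the other positions is at most $k$. Then $\lceil10k/\eps\rceil$ examples give error at most $\eps$ with probability at least $9/10$.
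\end{lemma}
\begin{proof}
Apply the assumption to $m+1$ independent draws from $D$. Each position is mispredicted with probability equal to the expected error after $m$ examples. That error is therefore at most $k/(m+1)$, and Markov's inequality finishes the proof.
\end{proof}

\section{Breaking a Task into Simple Steps}\label{sec:steps}

\subsection{Theorem~\ref{thm:steps}: lower bound proof}

Let $\cF$ implement $\cH$ in $T$ steps, with $\VC(\cF)=d$. The answers of a generator on $\cX$ are determined by its values on the strings $x\circ u$ with $x\in\cX$ and $|u|<T$. There are at most $2^{n+T}-1$ such strings. Hence $|\cH|\le2^{(n+T)d}$. \qed

\subsection{The measurement class}

Suppose we are given vectors $v_x\in\mathbb Z_{\ge0}^d$ for $x\in\cX$ and \emph{names} $a_h\in\mathbb Z_{\ge0}^d$ for $h\in\cH$, such that
\begin{equation}\label{eq:fits}
\langle v_x,a_h\rangle<2^{T-1}\qquad\text{for all }x,h .
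\end{equation}
For a string $u$ with $|u|<T-1$, let $\theta(u)$ be the integer whose $(T-1)$-bit expansion is $u10\cdots0$. For $x\in\cX$, define
\[
f_h(x\circ u):=
\begin{cases}
\mathbf 1\bigl[\langle v_x,a_h\rangle\ge\theta(u)\bigr] & |u|<T-1,\\[2pt]
h(x)\cdot\mathbf 1\bigl[\langle v_x,a_h\rangle=u\bigr] & |u|=T-1 .
\end{cases}
\]
We call these two kinds of inputs \emph{search strings} and \emph{answer strings}. On all other strings, $f_h$ is $0$. The \emph{measurement class} is $\cF=\{f_h:h\in\cH\}$.

\begin{lemma}\label{lem:measurement}
The measurement class implements $\cH$ in $T$ steps. Every set that it shatters consists of search strings and answer strings, and the answer strings in such a set have distinct prompts.
\end{lemma}
\begin{proof}
Let $M=\langle v_x,a_h\rangle$. If $u$ is a proper prefix of the $(T-1)$-bit expansion of $M$, then the next bit of $M$ is $1$ exactly when $M\ge\theta(u)$. By induction, the first $T-1$ tokens of $f_h$ on $x$ spell $M$. The last token is then $h(x)$.

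Strings of neither kind always receive the label $0$, so they lie in no shattered set. Two different answer strings with the same prompt cannot both receive the label $1$, so they do not lie in a common shattered set.
\end{proof}

\subsection{Theorem~\ref{thm:steps}: upper bound proof}

Let $\ell=T-2n-2\ge1$ and $d=\lceil\log|\cH|/\ell\rceil$. If $d\ge2^n$, then $d_T(\cH)\le\VC(\cH)\le d$. So assume that $d<2^n$.

Choose distinct names $a_h\in\{0,\dots,2^\ell-1\}^d$, which is possible since $2^{\ell d}\ge|\cH|$. Choose a prime $p$ with $2^n\le p<2^{n+1}$, and let
\[
v_x:=(1,\ x\bmod p,\ x^2\bmod p,\ \dots,\ x^{d-1}\bmod p).
\]
Then $\langle v_x,a_h\rangle<2^n\cdot2^{n+1}\cdot2^\ell=2^{T-1}$, so~\eqref{eq:fits} holds. For any $j\le d$ distinct prompts, the first $j$ coordinates of their vectors form a Vandermonde matrix modulo $p$. Its determinant is nonzero modulo $p$, so these vectors are linearly independent over $\mathbb R$.

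Suppose that the measurement class shatters a set consisting of $i$ search strings and $j$ answer strings $x_1\circ u_1,\dots,x_j\circ u_j$. By Lemma~\ref{lem:measurement}, the prompts $x_k$ are distinct. Moreover,
\begin{equation}\label{eq:equation}
f_h(x_k\circ u_k)=1\quad\Longrightarrow\quad\langle v_{x_k},a_h\rangle=u_k .
\end{equation}

We first show that $j\le d$. Otherwise, at least two different labelings of the set give the label $1$ to the first $d$ answer strings. But by~\eqref{eq:equation} these $d$ labels determine $a_h$, and hence $f_h$.

Now consider the generators that label all $j$ answer strings by $1$. Their names lie in an affine subspace of dimension $d-j$, and they realize all $2^i$ labelings of the search strings. Lemma~\ref{lem:affine} gives $i\le d-j$. Thus $\VC(\cF)\le d$. \qed

\subsection{Proof of Theorem~\ref{thm:short}}

Set
\[
\ell=\lfloor(T-1)/3\rfloor,\qquad q=\lceil2B/\ell\rceil,\qquad d=2q,\qquad Q=\{0,\dots,2^\ell-1\}^d .
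\]
The assumption on $T$ gives $\ell\ge\log B+2\ge3$. Hence $d\le4B\le2^\ell$ and $T\le4\ell$. If all vectors and names lie in $Q$, then $\langle v_x,a_h\rangle<2^{3\ell}\le2^{T-1}$, so~\eqref{eq:fits} holds.

An affine subspace of $\mathbb R^d$ of dimension at most $q$ projects injectively onto some $q$ coordinates. It therefore contains a uniform point of $Q$ with probability at most $2^{-\ell q}$. We use this twice.

\paragraph{Choosing the measurements.}
Draw the vectors $v_x$ independently and uniformly from $Q$. If the vectors of some $d$ distinct prompts have rank below $q$, then some $q$ of them span a space containing the other $q$. The probability that this happens for any $d$ prompts is at most
\[
2^{nd}\cdot2^d\cdot2^{-\ell q^2}=2^{q(2n+2-\ell q)}<1,
\]
since $\ell q\ge2B>2n+2$. Fix vectors for which every $d$ distinct prompts give rank at least $q$.

\paragraph{Choosing the names.}
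A \emph{cell} is the solution set of a system $\langle v_{x_k},a\rangle=u_k$, $k\in[d]$, with distinct prompts $x_k$ and integers $0\le u_k<2^{T-1}$. There are at most $2^{(n+T)d}$ cells, and each is empty or has dimension at most $q$.

Draw the names independently and uniformly from $Q$, and put $L=\lfloor4(n+T)/\ell\rfloor+1$. Since $|\cH|\le2^{\ell q/2}$, the probability that some cell contains the names of $L$ different functions is at most
\[
2^{(n+T)d}\bigl(|\cH|\,2^{-\ell q}\bigr)^L\le2^{2q(n+T)-L\ell q/2}<1 .
\]
Fix names for which this does not happen. Note that $L\le2q+17$.

\paragraph{The VC dimension.}
By Lemma~\ref{lem:affine}, a shattered set has at most $d$ search strings. Suppose it has $j\ge d$ answer strings. Then at least $2^{j-d}$ different functions $h$ label the first $d$ of them by $1$. By~\eqref{eq:equation} their names lie in one cell, so $2^{j-d}<L$. Therefore
\[
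\VC(\cF)\le2d+\log L=O(q)=O\bigl(\lceil B/T\rceil\bigr).
\]
This proves the theorem. \qed

\section{Learning from the Best Teacher}\label{sec:teacher}

\subsection{Lower bounds}

We describe the maps of Definition~\ref{def:rep} as a protocol in which Alice holds $h$ and Bob holds $x$. All randomness is public, including the teacher's seed and the learner's coins.

\begin{lemma}\label{lem:lower}
Let $\cH$ be a task, let $T\ge1$, and suppose that $m=\mr_T(\cH,\eps)$ is finite. For every finite nonempty $Y\subseteq\cX$,
\[
\Rep(\cH|_Y)\le T+200\,\eps m\,\bigl(T+\lceil\log|Y|\rceil+1\bigr).
\]
\end{lemma}

\begin{proof}
Fix a randomized teacher and a learner that succeed with $m$ examples. Fix $x_0\in Y$, and let $k=\min\{m,\lfloor200\eps m\rfloor\}$.

\emph{The protocol.} Alice chooses a list of $j\le k$ prompts from $Y$. She sends $f_h^{\ct,T}(x_0)$, together with the listed prompts and their chains of thought. The number of possible messages is at most $2^T(|Y|2^T+1)^k$, so $T+k(T+\lceil\log|Y|\rceil+1)$ bits suffice.

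Bob builds a sample of size $m$. He places the $j$ listed examples, in order, at a uniformly random set of $j$ positions, and fills the other positions with the example for $x_0$. He runs the learner and outputs its prediction on $x$.

\emph{A good list for each distribution.} Fix $h$ and a distribution $\mu$ on $Y$. Let Alice draw $j\sim\mathrm{Bin}(m,10\eps)$, and then $j$ independent prompts from $\mu$. Ignoring the restriction $j\le k$ for the moment, Bob's sample is an i.i.d.\ sample from
\[
D=(1-10\eps)\,\delta_{x_0}+10\eps\,\mu .
\]
With probability at least $9/10$ the learner's error under $D$ is at most $\eps$, and then its error under $\mu$ is at most $1/10$. By Markov's inequality, $j>k$ with probability at most $1/20$. In that case Alice uses the empty list. Altogether, Bob errs on $x\sim\mu$ with probability at most
\[
\tfrac1{10}+\tfrac1{10}+\tfrac1{20}=\tfrac14 .
\]

\emph{A good list for all prompts.} For fixed $h$, consider the finite zero-sum game in which Alice picks a list, her opponent picks $x\in Y$, and Alice's loss is Bob's error probability. We have shown that Alice can hold her loss to $1/4$ against every mixed strategy $\mu$. By the minimax theorem, one distribution over lists, depending on $h$, achieves loss at most $1/4$ against every $x$. Alice samples her list from this distribution.
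\end{proof}

\begin{lemma}\label{lem:one-over-eps}
For every task $\cH$ and every $T<\Rep(\cH)$, we have $\mr_T(\cH,\eps)>1/(20\eps)$.
\end{lemma}

\begin{proof}
Suppose that $m\le1/(20\eps)$ examples suffice. Fix $x_0\in\cX$. Alice sends $f_h^{\ct,T}(x_0)$, and Bob trains on $m$ copies of this example.

For any $x$, consider $D=(1-2\eps)\delta_{x_0}+2\eps\delta_x$. Under $D$ the learner is wrong on $x$ with probability at most $1/10$. With probability at least $1-2\eps m\ge9/10$, independently of the seed and the learner's coins, the sample contains only $x_0$. So Bob errs on $x$ with probability at most $1/9$. This gives $\Rep(\cH)\le T$, a contradiction.
\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
Let $\cH$ be a task with $R=\Rep(\cH)<\infty$, and let $T\ge2$. Then $\mr_T(\cH,\eps)=O((1+R/T)/\eps)$. The same teacher works for all $\eps$.
\end{lemma}

\begin{proof}
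\emph{The teacher.} The seed consists of the following independent objects:
\begin{itemize}
\item copies $(\Enc_i,\Dec_i)$, $i\ge1$, of the random pair in Definition~\ref{def:rep};
\item for each $x\in\cX$ and $s\in[T-1]$, an index $I_{x,s}$ with $\Pr[I_{x,s}=i]=\frac1{i(i+1)}$;
\item for each $x\in\cX$ and $s\in[T-1]$, a uniform vector $w_{x,s}\in\mathbb F_2^R$.
\end{itemize}
On prompt $x$, token number $s$ is $\langle w_{x,s},\Enc_{I_{x,s}}(h)\rangle\bmod2$. The last token is $h(x)$.

\emph{The learner.} Suppose the sample contains $j$ distinct prompts. Put
\[
u=j(T-1)/R,\qquad t=\lfloor u^{1/3}\rfloor .
\]
For each $i\le t$, the observed tokens with index $i$ form a linear system satisfied by $\Enc_i(h)$. The learner picks a solution $b_i$. On a prompt that it has seen, it repeats the observed answer. On any other prompt $x$, it returns the majority of $\Dec_i(b_i,x)$ over $i\le t$, with ties broken arbitrarily.

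\emph{The error on a new prompt.} Fix $h$, the $j\ge1$ training prompts and a test prompt, and suppose first that $t\ge4$. Let $i\le t$, and let $y\in\mathbb F_2^R$ be nonzero. Each of the $uR$ observed intermediate tokens independently satisfies $I_{x,s}=i$ and $\langle w_{x,s},y\rangle=1$ with probability $\frac1{2i(i+1)}\ge\frac1{4t^2}$. Any such token rules out the solution $\Enc_i(h)+y$. By a union bound over $y$, and since $u\ge t^3$,
\[
\Pr[\text{system $i$ has more than one solution}]\le2^Re^{-uR/(4t^2)}\le e^{R(1-t/4)}\le e^{1-t/4}.
\]
By Hoeffding's inequality, the probability that at least half of the $t$ true encodings decode incorrectly on the test prompt is at most $e^{-t/18}$. The error probability is therefore at most
\[
te^{1-t/4}+e^{-t/18}\le\frac{C}{(t+1)^3}\le\frac Cu=\frac{CR}{j(T-1)}
\]
for an absolute constant $C\ge64$. If $t<4$, then $u<64$, and the bound $C/u$ holds trivially.

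\emph{Leave-one-out.} Fix a sequence of prompts with $j+1$ distinct values. A position can be mispredicted only if its prompt occurs once. There are at most $j+1$ such positions, and removing any one of them leaves exactly $j$ distinct prompts. If $j=0$, there is at most one mistake. If $j\ge1$, the expected number of mistakes is at most
\[
(j+1)\min\left\{1,\frac{CR}{j(T-1)}\right\}\le1+\frac{CR}{T-1}.
\]
Lemma~\ref{lem:loo} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:teacher} and~\ref{thm:dichotomy} and Corollary~\ref{cor:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:teacher}]
The general bounds are Lemma~\ref{lem:lower} with $Y=\cX$, and Lemma~\ref{lem:upper}. They match when $n\le T\le\Rep(\cH)/2$. When $\Rep(\cH)/2<T<\Rep(\cH)$, the matching lower bound is Lemma~\ref{lem:one-over-eps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
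The second item follows from Lemma~\ref{lem:one-over-eps}. For the first, let every chain of thought list $t=\lceil18\ln(10/\eps)\rceil$ independent encodings of $h$, followed by the answer. By Hoeffding's inequality, the majority vote of their decodings has expected error at most $\eps/10$ under every $D$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
It suffices to bound $m_T$ from above and $\mr_T$ from below. All upper bounds use~\eqref{eq:known}.

\emph{Parities.} Here $\log|\cH|=n$, so Theorem~\ref{thm:short} gives the upper bound. The $n$ unit vectors form a shattered set $Y$, so $\Rep(\cH|_Y)=\Omega(n)$. Lemma~\ref{lem:lower}, applied to this $Y$, gives the lower bound.

\emph{Halfspaces.} The VC dimension is $n+1$, so $\log|\cH|=O(n^2)$. The upper bound follows from $d_T(\cH)\le n+1$ when $T<4n$, and from Theorem~\ref{thm:steps} when $T\ge4n$. Since $\Rep(\cH)=\Omega(\LD(\cH))=\Omega(n^2)$, Lemma~\ref{lem:lower} gives the lower bound $\Omega(n^2/((T+n)\eps))$.

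\emph{Threshold networks.} Each hidden unit computes one of $2^{O(n^2)}$ functions. Given the hidden units, the output is a halfspace in $\mathbb R^k$ evaluated on at most $2^n$ points, which leaves $2^{O(kn)}$ choices. Thus $\log|\cH|=O(kn^2)$.

For the other direction, use $\lceil\log k\rceil$ input bits to define $k$ disjoint subcubes. With large weights on these bits, unit $i$ can compute any halfspace of the remaining bits on subcube $i$ and vanish elsewhere. Let the output unit compute the OR. Littlestone dimension is superadditive over independent choices on disjoint domains, so $\Rep(\cH)=\Omega(\LD(\cH))=\Omega(kn^2)$. Theorems~\ref{thm:steps} and~\ref{thm:teacher} now match.
\end{proof}

\section{Help Without Simple Steps}\label{sec:grid}

The \emph{grid graph} on $[N]^2$ joins two vertices when they agree in exactly one coordinate. A \emph{rectangle} is a set $\{x,a\}\times\{x',a'\}$ with $x\ne a$ and $x'\ne a'$. Under an edge coloring, a rectangle is \emph{alternating} if each of its two pairs of parallel edges is monochromatic. Let $G(r)$ be the least $N$ for which every coloring with $r$ colors has an alternating rectangle. Shelah~\cite{shelah} proved that $G(r)\le r^{\binom{r+1}{2}}+1$. We use the following lower bound.

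\begin{theorem}[Conlon, Fox, Lee and Sudakov~\cite{cfls}]\label{thm:cfls}
There is $c>0$ such that $G(r)>2^{c(\log r)^{5/2}/\sqrt{\log\log r}}$ for all sufficiently large $r$.
\end{theorem}

\begin{lemma}\label{lem:grid}
Let $s\ge2$, and suppose that $G(r)>2^s$. Put $n=s+\lceil\log s\rceil$ and $T=s+(s-1)\lceil\log r\rceil+1$. There is a task $\cH$ on $n$-bit prompts with $\log|\cH|=s^2$ and $m_T(\cH,\eps)\le\lceil10/\eps\rceil$ for all $\eps$.
\end{lemma}

\begin{proof}
Let $N=2^s$, and fix an $r$-coloring of the grid graph with no alternating rectangle. The prompts encode pairs $(i,x)\in[s]\times[N]$, where we call $i$ the block. For $a\in[N]^s$, let $h_a(i,x)=\mathbf 1[x=a_i]$, and let $\cH$ consist of these $2^{s^2}$ functions.

For blocks $i\ne j$, distinct $x,y\in[N]$, and $b\in[N]$, define
\[
\chi_{ij}(x,y;b):=
\begin{cases}
\text{the color of the edge }\{(x,b),(y,b)\} & i<j,\\
\text{the color of the edge }\{(b,x),(b,y)\} & i>j .
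\end{cases}
\]

\emph{The teacher.} On prompt $(i,x)$, the chain of thought lists $a_i$, then the colors $\chi_{ij}(x,a_i;a_j)$ for all $j\ne i$, and then the answer. If $x=a_i$, the colors are replaced by zeros. This takes $T$ tokens.

\emph{The learner.} Say that the example for $(i,x)$ \emph{refutes} the prompt $(j,x')$ if either
\begin{itemize}
\item $j=i$ and $x'\ne a_i$, or
\item $j\ne i$, $x\ne a_i$, and $\chi_{ij}(x,a_i;x')\ne\chi_{ij}(x,a_i;a_j)$.
\end{itemize}
The learner can check these conditions from the chain of thought. It predicts $0$ on prompts refuted by some training example, and $1$ on all others. A refuted prompt has $x'\ne a_j$, so the learner errs only on negative prompts that are not refuted.

\emph{Leave-one-out.} Take two negative prompts $(i,x)$ and $(j,x')$. If $i=j$, each refutes the other. If $i<j$ and neither refutes the other, then $\{x,a_i\}\times\{x',a_j\}$ is an alternating rectangle, which is impossible. So in any sequence of prompts, at most one negative position is not refuted by another position. Apply Lemma~\ref{lem:loo} with $k=1$.
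\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
By Theorem~\ref{thm:cfls}, we can apply Lemma~\ref{lem:grid} with $r\ge2$ and $\log r=s^{2/5+o(1)}$. Then $T\ge2s\ge n$ and $T=s^{7/5+o(1)}$. The lower bound of Theorem~\ref{thm:steps} gives $d_T(\cH)\ge s^2/(T+n)=n^{3/5-o(1)}$.
\end{proof}

The lemma also proves the implication stated in Section~\ref{sec:open}. Suppose that $m_T(\cH,1/10)=\Omega(\log|\cH|/(n^{1-\gamma}T))$ for all tasks on $n$-bit prompts and all $T\ge n$. Whenever $G(r)>2^s$, Lemma~\ref{lem:grid} then gives $100\ge\Omega(s^\gamma/\log r)$. Hence $G(r)\le2^{O_\gamma((\log r)^{1/\gamma})}$, far below Shelah's bound.

\end{document}
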